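# OPTIMALITY CONDITIONS AND DUALITY FOR LEVEL-BOUNDED NONDIFFERENTIABLE MULTIOBJECTIVE PROGRAMS WITHOUT MOUNTAIN PASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general dual of Kim and Bae for multiobjective programs whose objectives contain support functions. For level-bounded programs with continuously differentiable smooth parts, we replace global $(F,\alpha,\rho,d)$-convexity by local minimality. We also allow regular saddles of index at least two, which are deleted from the dual. All remaining dual points are strictly globally minimal if and only if they are all strictly locally minimal and their aggregated constraint sets are connected. In that case weak duality holds and the gap vanishes at every efficient solution, with no constraint qualification and no condition at abnormal Fritz John points. The dual value is attained under the Mangasarian–Fromovitz condition. A nonstrict version holds when the abnormal points are locally minimal. Examples show that the assumptions cannot simply be dropped.

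## 1. INTRODUCTION AND PRELIMINARIES

Duality theorems of Wolfe and Mond–Weir type usually rest on generalized convexity. Yang et al. [22] studied a general dual for multiobjective programs with support functions. Kim and Bae [10] added linear equations and proved weak and strong duality under generalized forms of the $(F,\alpha,\rho,d)$-convexity of Liang et al. [12]. Later work widened the function classes [6] or removed the constraint qualification [11]. Martin [15] found invexity conditions that are necessary as well as sufficient; see [4] for multiobjective characterizations.

These assumptions compare a dual point with arbitrarily distant points through an unknown kernel, and they are hard to verify [19, 23]. They also exclude every program that has a nonoptimal Kuhn–Tucker point.

A different tradition derives global optimality from local information. For unconstrained functions see [9, 14], and for Morse theory under constraint qualifications see [8]. Bestuzheva and Hijazi [1] treated Kuhn–Tucker invexity of planar scalar programs under linear independence of the active gradients. Recently, Thoma et al. [21] used a mountain pass argument to study connectedness of sublevel sets of invex functions. A vector mountain pass theorem is given in [13].

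In this paper we prove local-to-global duality theorems for the dual of [10], with an arbitrary partition of the constraints. The main results are Theorems 2.4, 3.2 and 3.4. They allow dual points that are infeasible for the primal problem, arbitrary abnormal points, and regular saddles of index at least two. Example 4.1 satisfies their assumptions, although no efficient solution has Kuhn–Tucker multipliers and weak duality fails before the saddles are deleted.

Several ideas in the proofs are classical. Minimax over continua goes back to Courant, and the restriction on the index of a mountain pass is due to Hofer [5]. Differentiating a monotone minimax level is the device of Struwe [20] and Jeanjean [7]. The penalty argument follows McShane [16].

The primal problem is

$$
\text{(MPE)}\qquad \text{Minimize }\ \varphi(x)=(\varphi_1(x),\dots,\varphi_p(x))\quad\text{subject to }\ g(x)\ge 0,\ \ l(x)=0 .
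$$

Here $\varphi_i(x)=f_i(x)+s(x|D_i)$, each $D_i\subset\mathbb R^n$ is nonempty, compact and convex, and $s(x|D_i)=\max_{w\in D_i}w^Tx$. The maps $f,g,l$ take $\mathbb R^n$ into $\mathbb R^p,\mathbb R^m,\mathbb R^q$. Vector inequalities are componentwise.

Let $S$ be the feasible set. A point $\bar x\in S$ is *weakly efficient* if no $x\in S$ has $\varphi(x)<\varphi(\bar x)$. It is *efficient* if no $x\in S$ has $\varphi(x)\le\varphi(\bar x)$ and $\varphi(x)\ne\varphi(\bar x)$. **Throughout the paper we assume:**

- **(A1)** $f,g,l$ are continuously differentiable.
- **(A2)** (Level-boundedness.) $\max\{\varphi_1,\dots,\varphi_p,-g_1,\dots,-g_m,\|l\|\}\to\infty$ as $\|x\|\to\infty$.

The map $l$ need not be linear. On the other hand, [10] assumes only differentiability and does not use (A2). Example 4.2 shows that the local theory fails without either assumption.

Fix a partition $I_0,I_1,\dots,I_r$ of $\{1,\dots,m\}$. For $\omega=(u,\lambda,w,y,z)$ with $u\in\mathbb R^n$, $\lambda\ge0$, $w_i\in D_i$, $y\ge0$ and $z\in\mathbb R^q$, put

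$$
\tilde f_i(x)=f_i(x)+w_i^Tx,\qquad L_i=\tilde f_i-\sum_{j\in I_0}y_jg_j+z^Tl,
$$

$$
G_\nu=-\sum_{j\in I_\nu}y_jg_j\quad(1\le\nu\le r),\qquad \mathcal L=\sum_{i=1}^p\lambda_iL_i+\sum_{\nu=1}^rG_\nu .
$$

**Definition 1.1.** Suppose that

$$
\nabla\mathcal L(u)=0,\qquad G_\nu(u)\ge0\quad(\nu=1,\dots,r).\tag{1}
$$

We call $\omega$ a *dual point* at $u$ if $\sum_i\lambda_i=1$. We call it a *singular point* (an abnormal Fritz John point) at $u$ if $\lambda=0$, $z=0$, $y\ne0$ and $y_j=0$ for $j\in I_0$.

For such $\omega$, let $P_\omega=\{i:\lambda_i>0\}$ and $N_\omega=\{\nu\ge1: y_j>0\text{ for some }j\in I_\nu\}$. Define

$$
H_\omega(x)=\max\big(\{L_i(x)-L_i(u):i\in P_\omega\}\cup\{G_\nu(x)-G_\nu(u):\nu\in N_\omega\}\big)
$$

and the *aggregated constraint set*

$$
X(\omega)=\{x:G_\nu(x)\le G_\nu(u),\ \nu=1,\dots,r\}.
$$

It follows directly that

$$
S\subset X(\omega),\qquad L_i\le\varphi_i\ \text{ on }S.\tag{2}
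$$

**Definition 1.2.** The point $\omega$ is *locally*, *strictly locally*, *globally* or *strictly globally minimal* if $u$ is a minimizer of $H_\omega$ of the corresponding kind.

Let $J(u)$ be the union of $I_0$ and all blocks $I_\nu$ that contain an index $j$ with $g_j(u)\le0$. By (1), $y_j=0$ for $j\notin J(u)$. Let the rows of a matrix $E$ form a basis of the span of $\bigcup_i(D_i-D_i)$. Then $s(x|D_i)-w_i^Tx$ depends only on $Ex$. Put

$$
\Psi(x)=\big((\tilde f_i-\tilde f_1)(x)\ (2\le i\le p),\ \ g_j(x)\ (j\in J(u)),\ \ l(x),\ \ Ex\big).
$$

**Definition 1.3.** A dual point $\omega$ is a *2-saddle* if the following hold:

- $f,g,l$ are of class $C^2$ near $u$;
- the Jacobian $\nabla\Psi(u)$ has full row rank;
- $\nabla^2\mathcal L(u)$ is negative definite on some two-dimensional subspace of $\ker\nabla\Psi(u)$.

Next we localize the convexity notions of [10, 12]. Let $F(x,u;\cdot)$ be sublinear, let $\alpha(x,u)>0$, and let $\rho$ and $d(x,u)$ be real.

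**Definition 1.4.** For a differentiable function $\psi$, write $Q(x)=F(x,u;\alpha(x,u)\nabla\psi(u))+\rho d^2(x,u)$. We call $\psi$ *locally $(F,\alpha,\rho,d)$-quasiconvex*, *pseudoconvex* or *strictly pseudoconvex* at $u$ if, respectively,

$$
\psi(x)\le\psi(u)\Rightarrow Q(x)\le0,\qquad \psi(x)<\psi(u)\Rightarrow Q(x)<0,\qquad \psi(x)\le\psi(u)\Rightarrow Q(x)<0
$$

for all $x\ne u$ in some neighborhood of $u$.

**Lemma 1.1.** *Let $\omega$ be a dual point, and let each $G_\nu$ be locally $(F,\alpha,\beta_\nu,d)$-quasiconvex at $u$. Assume that either*

*(a) each $L_i$ is locally $(F,\alpha,\rho_i,d)$-pseudoconvex at $u$, and $\sum\beta_\nu+\sum\lambda_i\rho_i\ge0$; or*

*(b) $\sum\lambda_iL_i$ is locally $(F,\alpha,\rho,d)$-pseudoconvex at $u$, and $\sum\beta_\nu+\rho\ge0$.*

*Then $\omega$ is locally minimal. With strict pseudoconvexity, it is strictly locally minimal. If the implications hold for all $x\neq u$, the conclusions are global.*

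*Proof.* This is the computation of [10]. In case (a) put $\rho=\sum\lambda_i\rho_i$. Suppose that $x\ne u$ is near $u$ and $H_\omega(x)<0$, or $H_\omega(x)\le0$ in the strict case. Sublinearity gives the contradiction

$$
0=F(x,u;\alpha(x,u)\nabla\mathcal L(u))<-\Big(\rho+\sum_\nu\beta_\nu\Big)d^2(x,u)\le0 .\qquad\blacksquare
$$

For a locally Lipschitz function $A$, we write $\partial A$ for Clarke's subdifferential and $A^\circ$ for Clarke's directional derivative. We use the following facts from [3, Chapter 2].

- The map $\partial A$ is locally bounded, has closed graph, and has nonempty compact convex values.
- The function $A^\circ(v;\zeta)=\max_{\xi\in\partial A(v)}\xi^T\zeta$ is upper semicontinuous.
- Fermat's rule and the usual inclusions for sums and maxima hold.
- If $\Theta$ is finite and convex and $\Phi$ is of class $C^1$, then $\partial(\Theta\circ\Phi)=\nabla\Phi^T\partial\Theta(\Phi)$.

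We write $t_+=\max\{t,0\}$. A *continuum* is a nonempty compact connected set.

**Theorem 1.1** [18, Chapter IV]. *A sequence of continua contained in a bounded subset of $\mathbb R^n$ has a subsequence converging to a continuum in the Hausdorff metric.*

## 2. OPTIMALITY CONDITIONS

We first obtain Kuhn–Tucker conditions at constrained mountain passes, without a constraint qualification. We then use them to derive global optimality conditions for (MPE).

Let $A,B:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and put

$$
Y(a,b)=\{A\le a,\ B\le b\},\qquad \Omega(a,b)=\{A<a,\ B<b\}.
$$

Let $K_c(a,b)$ be the set of $v\in Y(a,b)$ such that, for some $\mu\in[0,c]$,

$$
A(v)=a,\qquad 0\in\partial A(v)+\mu\,\partial B(v),\qquad \mu(B(v)-b)=0 .
$$

This set is closed. Put $K(a,b)=\bigcup_{c>0}K_c(a,b)$. We omit $(a,b)$ when the level is clear.

A point $v\in Y$ is *bypassable* if it has a neighborhood $U$ such that $Y\cap U\subset\overline\Omega$ and every nonempty compact set $T\subset Y\cap U$ lies in a continuum contained in $T\cup\Omega$. A *pass* at level $(a,b)$ is a point of $K\cap\overline\Omega$ that is not bypassable.

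**Theorem 2.1 (Kuhn–Tucker Necessary Conditions for Passes).** *Let $\max\{A,B\}$ be coercive, and let $x_0,x_1$ lie in a continuum contained in $\{B\le b_0\}$. For $b\ge b_0$ define*

$$
\pi(b)=\min\Big\{\max_ZA:\ Z\text{ is a continuum with }\{x_0,x_1\}\subset Z\subset\{B\le b\}\Big\}.
$$

*(a) If $\pi$ is differentiable at $b>b_0$ and $\pi(b)>\max\{A(x_0),A(x_1)\}$, then there is a pass at level $(\pi(b),b)$.*

*(b) Let $a_0\ge\max\{A(x_0),A(x_1)\}$. If there is no pass at any level $(a,b)$ with $a>a_0$ and $b>b_0$, then $x_0,x_1$ lie in a continuum contained in $Y(a_0,b_0)$.*

*Proof.* The minimum is attained by coercivity and Theorem 1.1. Since $\pi$ is nonincreasing, it is differentiable almost everywhere. Under the assumption of (b), part (a) gives $\pi(b)\le a_0$ for almost all $b>b_0$. Letting $b\downarrow b_0$ and using Theorem 1.1 proves (b).

To prove (a), put $a=\pi(b)$, fix $c>|\pi'(b)|$, and suppose that there is no pass at level $(a,b)$. There are numbers $\varepsilon_k\downarrow0$ and continua $Z_k\subset Y(a+c\varepsilon_k,b-\varepsilon_k)$ containing $x_0,x_1$. We may assume that they converge to a continuum $Z\subset Y$.

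*Step 1: $Z\setminus\overline\Omega\subset K_{3c}$.* Let $v\in Z\setminus\overline\Omega$. Choose a closed ball $U$ centered at $v$ and disjoint from $\Omega$, and points $v_k\in Z_k$ tending to $v$. On the compact set $U_k=U\cap\{B\le b-\varepsilon_k/2\}$ we have $A\ge a$. For large $k$ this set contains $v_k$, so $A(v)=a$.

Let $v_k'$ minimize over $U_k$ the function

$$
(A(x)-a)+3c\,(B(x)-b+\varepsilon_k)_++\sqrt{\varepsilon_k}\,\|x-v_k\| .
$$

Its three terms are nonnegative, and its value at $v_k$ is at most $c\varepsilon_k$. Hence

$$
\|v_k'-v_k\|\le c\sqrt{\varepsilon_k},\qquad B(v_k')\le b-\tfrac23\varepsilon_k .
$$

Thus $v_k'\to v$, and $v_k'$ is interior to $U_k$ for large $k$. By Fermat's rule, $\partial A(v_k')+\mu_k\partial B(v_k')$ contains a vector of norm at most $\sqrt{\varepsilon_k}$ for some $\mu_k\in[0,3c]$. Moreover, $\mu_k=0$ if $B(v_k')<b-\varepsilon_k$. In the limit we obtain $v\in K_{3c}$.

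*Step 2: $Z\subset\overline\Omega$.* The set $Z\setminus\overline\Omega$ is open in $Z$. A limit of points of this set belongs to $K_{3c}$, and by definition it is not bypassable. Since it is not a pass, it lies outside $\overline\Omega$. So $Z\setminus\overline\Omega$ is also closed. By Step 1 it does not contain $x_0$, because $A(x_0)<a$. It is therefore empty.

*Step 3: removal of $K_{3c}$.* By Step 2, every point of the compact set $Z\cap K_{3c}$ is bypassable. Cover this set by finitely many open balls $V$, each with closure inside a neighborhood $U$ from the definition of bypassability. We treat these balls one after another.

If the current continuum $Z$ meets $V$, put

$$
T=(Z\cap\partial V)\cup(\{x_0,x_1\}\cap V).
$$

This set is compact and nonempty. Choose a continuum $C$ with $T\subset C\subset T\cup\Omega$, and replace $Z$ by $Z'=(Z\setminus V)\cup C$.

The set $Z'$ is connected. Indeed, an open and closed subset of $Z'$ that misses $C$ lies in $Z\setminus\overline V$. It is then a proper open and closed subset of $Z$, and hence empty. Also,

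$$
\{x_0,x_1\}\subset Z'\subset Y,\qquad Z'\cap\{A=a\}\subset Z\setminus V .
$$

After finitely many replacements we have a continuum $Z\subset Y$ that contains $x_0,x_1$ and misses $K_{3c}$.

*Step 4: deformation.* For each $v\in Z$ there is a vector $\zeta$ such that

$$
A^\circ(v;\zeta)<-c\ \text{ if }A(v)=a,\qquad B^\circ(v;\zeta)<1\ \text{ if }B(v)=b.\tag{3}
$$

If $A(v)<a$, take $\zeta=0$. If $A(v)=a$ and $B(v)<b$, use $0\notin\partial A(v)$. In the remaining case, separate $0$ from the compact convex set $\partial A(v)+[0,2c]\,\partial B(v)$. This gives $\zeta$ with $A^\circ(v;\zeta)<0$ and $A^\circ(v;\zeta)+2cB^\circ(v;\zeta)<0$. Rescaling so that $A^\circ(v;\zeta)=-2c$ yields (3).

For fixed $\zeta$, condition (3) persists on a neighborhood of $v$ in $Z$. For fixed $v$, it is convex in $\zeta$. A partition of unity therefore gives a continuous field $\zeta(v)$ satisfying (3) on $Z$.

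We claim that, for all small $t>0$ and all $v\in Z$,

$$
A(v+t\zeta(v))\le a-ct,\qquad B(v+t\zeta(v))\le b+t .
$$

If the first inequality failed along $t_k\downarrow0$ and $v_k\to v$, then $A(v)=a$ and $A(v_k+t_k\zeta(v_k))-A(v_k)>-ct_k$. This would give $A^\circ(v;\zeta(v))\ge-c$, contrary to (3). The second inequality is proved in the same way.

To keep the endpoints fixed, multiply $\zeta$ by a continuous function $Z\to[0,1]$ that vanishes at $x_0,x_1$ and equals $1$ on $Z\cap\{A=a\}$. This preserves (3), and hence the claim. The image of $Z$ under $v\mapsto v+t\zeta(v)$ is then a continuum containing $x_0,x_1$. So $\pi(b+t)\le a-ct$ for small $t>0$, which contradicts $c>|\pi'(b)|$. ∎

**Lemma 2.1.** *Let $\omega$ be a 2-saddle at $u$, and put $J'=J(u)\setminus I_0$.*

*(a) Arbitrarily near $u$ there are points $x$ with $\varphi(x)<\varphi(u)$, $l(x)=l(u)$, and $(-g_j(x))_+=(-g_j(u))_+$ for all $j$.*

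*(b) Let $u\in Y(a,b)$. Suppose that $A-\tilde f_1$ depends only on the components of $\Psi$ other than $g_j$, $j\in J'$. Suppose that $B$ is a maximum of finitely many continuous functions, each of which is either less than $b$ at $u$, or of the form $\mathrm{const}-\sum_{j\in J'}c_jg_j$ with $c_j\ge0$ not all zero. Then $u$ is bypassable.*

*(c) The point $\omega$ is not locally minimal.*

*Proof.* Complete $\Psi-\Psi(u)$ to a $C^2$ coordinate system $\xi$ centered at $u$. Let $h(\xi)$ be $\tilde f_1$ in these coordinates. Let $\Pi$ be the image of the plane in Definition 1.3 under the derivative of the coordinate map. Vectors in $\Pi$ have zero $\Psi$-coordinates.

The function $\mathcal L-\tilde f_1$ is linear in $\Psi$, and $\nabla\mathcal L(u)=0$. Hence $\nabla h(0)\perp\Pi$, and $\nabla^2h(0)$ is negative definite on $\Pi$.

For $0\ne e\in\Pi$ and small $t>0$, moving from $0$ to $te$ lowers $\tilde f_1$ and keeps $\Psi$ fixed. Each $\varphi_i-\tilde f_1$ is a function of $\Psi$, and $g_j(u)>0$ for $j\notin J(u)$. This proves (a).

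For (b), let $e_*$ have coordinate $1$ in the positions $g_j$, $j\in J'$, and $0$ elsewhere. For unit vectors $e\in\Pi$ put

$$
\gamma_{\xi,e}(t)=\xi+te+\eta t^2e_* .
$$

Choose first $\eta>0$ and then $t_0>0$ small. Then $(h\circ\gamma_{\xi,e})''<0$ on $[0,t_0]$ for all $\|\xi\|\le t_0$ and all $e$. We may also arrange that the pieces of $B$ that are less than $b$ at $u$ remain so on these arcs.

Call $(\xi,e)$ *admissible* if $\xi\in Y$ and $\nabla h(\xi)^Te\le0$. Along an admissible arc, $h$ strictly decreases, $A-h$ is constant, and the other pieces of $B$ strictly decrease. Thus $\gamma_{\xi,e}(t)\in\Omega$ for $0<t\le t_0$.

All pairs $(0,e)$ are admissible. Since $\Omega$ is open, there is $\delta\in(0,t_0]$ such that $\Omega$ contains the continuum

$$
C_0=\{\gamma_{\xi,e}(t_0):\|\xi\|\le\delta,\ e\in\Pi,\ \|e\|=1\}.
$$

Let $U=\{\|\xi\|\le\delta\}$. Every point of $Y\cap U$ starts an admissible arc, so $Y\cap U\subset\overline\Omega$. For a compact set $T\subset Y\cap U$, take the union of $C_0$ and all admissible arcs starting in $T$. This union is a continuum containing $T$ and contained in $T\cup\Omega$. This proves (b).

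For (c), apply (b) at level $(0,0)$ with $A=\max_{i\in P_\omega}(L_i-L_i(u))$ and with $B$ the maximum of $-1$ and the functions $G_\nu-G_\nu(u)$, $\nu\in N_\omega$. It follows that $u$ lies in the closure of $\{H_\omega<0\}$. ∎

The function $H_\omega$ need not be coercive. The next lemma restores coercivity in such a way that the relevant critical points still satisfy (1), block by block. Put

$$
A_\omega=\max\big(\{-1\}\cup\{L_i-L_i(u):i\in P_\omega\}\big),\qquad B_\omega=\max\big(\{-1\}\cup\{G_\nu-G_\nu(u):\nu\in N_\omega\}\big).
$$

**Lemma 2.2.** *Let $\omega$ be a dual or singular point, and let $\Gamma$ be a compact set containing $u$. There are locally Lipschitz functions $A,B$, with $\max\{A,B\}$ coercive, that have the following properties.*

*(a) On $\mathbb R^n$ we have $B\ge B_\omega$ and $\max\{A,B\}\ge H_\omega$. On $\Gamma$ we have $A\le A_\omega$ and $B=B_\omega$.*

*(b) Suppose that $0\in\sigma\partial A(v)+\mu\partial B(v)$, where $\sigma\in\{0,1\}$, $\mu\ge0$, $\sigma+\mu>0$, and $B(v)\ge0$ if $\mu>0$. Then there is a point $\omega'$ at $v$, dual if $\sigma=1$ and singular if $\sigma=0$, whose functions $L_i',G_\nu'$ satisfy*

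$$
L_i'-L_i'(v)\le A-A(v)\quad(i\in P_{\omega'}),\qquad G_\nu'-G_\nu'(v)\le c_\nu\,(B-B(v))\quad(\nu\in N_{\omega'})\tag{4}
$$

*on $\mathbb R^n$, with constants $c_\nu>0$. If $\mu=0$, then $N_{\omega'}=\emptyset$.*

*(c) If there is a 2-saddle at $v\in Y(a,b)$ and $b\ge0$, then $v$ is bypassable.*

*Proof.* Put $t_i=L_i(u)$ for $i\in P_\omega$, and $t_i=1+\max_\Gamma L_i$ otherwise. For $t\ge0$ let

$$
\vartheta(t)=\min\Big\{0,\ \inf\{\max_i\varphi_i(x):\ \|l(x)\|\le t,\ -g_j(x)\le t\text{ for all }j\}\Big\}.
$$

This function is nonincreasing, and it is finite by (A2). For $R>0$ define

$$
\kappa(t)=-R+\sum_{k\ge0}\big(2R+k+2-\vartheta(R+k+2)\big)(t-R-k)_+ .
$$

Then $\kappa$ is finite, convex and nondecreasing. It equals $-R$ on $[0,R]$, and $\kappa(t)\ge t-\vartheta(t)$ for $t\ge R+1$. Now set

$$
\begin{aligned}
\Delta_0&=\max\big(\{\|l\|\}\cup\{-g_j:j\in I_0\}\big),\\
\theta&=\max\Big\{-\sum_{j\in I_0}y_jg_j+z^Tl,\ \kappa(\Delta_0)\Big\},\\
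s_i(x)&=\max\{w_i^Tx,\ s(x|D_i)-R\},\\
A&=\max_{1\le i\le p}(f_i+s_i-t_i)+\theta,\\
B&=\max\big(\{B_\omega\}\cup\{-g_j-R:j\notin I_0\}\big).
\end{aligned}
$$

For large $R$, the terms involving $R$ are inactive on $\Gamma$. This gives (a).

To prove coercivity, let $A(x),B(x)\le\tau$ with $\tau\ge1$. Then $-g_j(x)\le R+\tau$ for $j\notin I_0$, and

$$
\max_i\varphi_i(x)+\kappa(\Delta_0(x))\le\tau':=\tau+R+\max_it_i .
$$

If $\Delta_0(x)\ge R+\tau$, then $\max_i\varphi_i(x)\ge\vartheta(\Delta_0(x))$, and so $\Delta_0(x)\le\tau'$. Thus in all cases $\Delta_0(x)\le\max\{R+\tau,\tau'\}$ and $\max_i\varphi_i(x)\le\tau'+R$. By (A2), such points $x$ form a bounded set.

(b) The function $\theta$ is a convex function of $((-g_j)_{j\in I_0},l)$, nondecreasing in the first group of arguments. Each $s_i$ is convex, with $\partial s_i\subset D_i$. Hence every element of $\partial A(v)$ has the form

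$$
\sum_i\lambda_i'(\nabla f_i(v)+w_i')-\sum_{j\in I_0}y_j'\nabla g_j(v)+\nabla l(v)^Tz' .
$$

Here $\lambda'$ is a probability vector supported on the maximizing indices, and $w_i'\in\partial s_i(v)$. The vector $((y_j')_{j\in I_0},z')$ is a subgradient of the convex function defining $\theta$, so $y_j'\ge0$. The subgradient inequalities give the first part of (4). If $\sigma=0$, we take these multipliers to be zero and put $w'=w$.

If $\mu=0$, put $y_j'=0$ for $j\notin I_0$. If $\mu>0$, the chosen element of $\partial B(v)$ is a convex combination $\sum_k\beta_k\nabla B_k(v)$ of gradients of active pieces, with $\beta_k>0$. Since $B(v)\ge0$, the piece $-1$ is inactive. Each $B_k$ therefore belongs to a single block $I_\nu$ and has the form

$$
B_k=-\sum_{j\in I_\nu}c_{kj}g_j-\tau_k,\qquad c_{kj}\ge0\ \text{not all zero},\quad\tau_k\ge0 .
$$

Sum over the pieces belonging to $I_\nu$, and put $y_j'=\mu\sum_k\beta_kc_{kj}$ and $c_\nu=\mu\sum_k\beta_k$. Then $G_\nu'=\mu\sum_k\beta_k(B_k+\tau_k)$. Since $B_k\le B$ and $B_k(v)=B(v)\ge0$, we obtain $G_\nu'(v)\ge0$ and the second part of (4). The assumed inclusion gives the equation in (1).

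(c) Let $w'$ belong to the 2-saddle. Each $s_i(x)-w_i'^Tx$ depends only on $Ex$, so $A$ has the form required in Lemma 2.1(b). The piece $-1$ and the pieces from blocks outside $J(v)$ are negative at $v$. The remaining pieces of $B$ have the other form allowed in that lemma. ∎

**Theorem 2.2 (Fritz John Sufficient Optimality Conditions).** *Suppose that every dual point is locally minimal or a 2-saddle, and that every singular point is locally minimal.*

*(a) Every locally minimal dual or singular point is globally minimal.*

*(b) If $\omega$ is a locally minimal dual point and $x\in X(\omega)$, then $L_i(x)\ge L_i(u)$ for some $i\in P_\omega$.*

*Proof.* (a) Suppose that $\omega$ is locally minimal and $H_\omega(x)<0$. Apply Lemma 2.2 with $\Gamma=\{u,x\}$, and put $H=\max\{A,B\}$. Then $H(x)<0=H(u)$, and $u$ is a local minimizer of $H$.

Let $0\in\partial H(v)$ and $H(v)=a\ge0$. By the maximum rule, Lemma 2.2(b) applies, with $A(v)=a$ if $\sigma=1$ and $B(v)=a$ if $\mu>0$. By (4), $H_{\omega'}<0$ on $\{H<a\}$. If $\omega'$ is locally minimal, then $v$ lies outside the closure of $\{H<a\}$. Otherwise $\omega'$ is a 2-saddle, and $v$ is bypassable with respect to $Y(a,a)=\{H\le a\}$ and $\Omega(a,a)=\{H<a\}$.

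Apply Theorem 2.1(b) to the pair $(H,-1)$, with $a_0=0$ and $b_0=-1$. We obtain a continuum $Z\subset\{H\le0\}$ containing $u$ and $x$.

The set $Z\setminus\overline{\{H<0\}}$ is open in $Z$ and consists of local minimizers of $H$ with value $0$. Its limit points are critical and not bypassable. By the alternative just proved, they belong to the same set. This set is thus open and closed in $Z$. It contains $u$ but not $x$, a contradiction.

(b) We may assume that the vectors $\nabla G_\nu(u)$, $\nu\in N_\omega$, are linearly independent. Indeed, if they are dependent, there is no 2-saddle at $u$. Carathéodory's theorem for cones then lets us multiply the blocks of $y$ by nonnegative numbers so that $\sum_\nu\nabla G_\nu(u)$ is unchanged and the surviving gradients are independent. The new dual point is locally minimal, its functions $L_i$ are unchanged, and its aggregated constraint set still contains $x$.

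Suppose that $L_i(x)<L_i(u)$ for all $i\in P_\omega$. By (a), $N_\omega\ne\emptyset$, and $x$ is a local minimizer of $\max_{\nu\in N_\omega}(G_\nu-G_\nu(u))$, with value $0$. Hence $\sum_\nu c_\nu\nabla G_\nu(x)=0$ for a probability vector $(c_\nu)$ supported on indices $\nu\in N_\omega$ with $G_\nu(x)=G_\nu(u)$.

The multipliers $c_\nu y_j$, $j\in I_\nu$, define a singular point $\omega'$ at $x$. By linear independence, some $x'$ near $u$ has $G_\nu(x')<G_\nu(u)$ for all $\nu\in N_\omega$. Then $H_{\omega'}(x')<0$, contrary to (a). ∎

The next two theorems make no assumption on singular points.

**Theorem 2.3 (Kuhn–Tucker Sufficient Optimality Conditions).** *Suppose that every dual point is locally minimal or a 2-saddle. Let $\omega$ be a strictly locally minimal dual point. Then $H_\omega(x)>0$ for every $x\ne u$ in the connected component of $X(\omega)$ that contains $u$.*

*In particular, if $S$ is connected, $u\in S$, $y^Tg(u)=0$, and $w_i^Tu=s(u|D_i)$ for all $i$, then $u$ is efficient for (MPE).*

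*Proof.* Suppose that $x\ne u$ lies in this component and $H_\omega(x)\le0$. Choose $0<\delta<\|x-u\|$ and $\varepsilon>0$ so that $H_\omega>\varepsilon$ on the sphere of radius $\delta$ about $u$.

The points $u$ and $x$ lie in one component of the open set $\{B_\omega<\varepsilon\}$. So a path $\Gamma$ joins them in that set. Apply Lemma 2.2 to $\Gamma$. Then $A(u),A(x)\le0$, and $B\le\varepsilon$ on $\Gamma$.

Let $v\in K(a,b)$ with $b>\varepsilon$, and let $\omega'$ be the dual point given by Lemma 2.2(b). By (4), $H_{\omega'}<0$ on $\Omega(a,b)$. If $\omega'$ is locally minimal, then $v\notin\overline{\Omega(a,b)}$. If it is a 2-saddle, then $v$ is bypassable. In neither case is $v$ a pass.

By Theorem 2.1(b), some continuum in $Y(0,\varepsilon)$ contains $u$ and $x$. It must meet the sphere chosen above. But $H_\omega\le\varepsilon$ on $Y(0,\varepsilon)$, a contradiction.

The last assertion follows from (2), because there $L_i(u)=\varphi_i(u)$ for all $i$. ∎

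**Theorem 2.4 (Necessary and Sufficient Optimality Conditions).** *Let $W^*$ be the set of dual points that are not 2-saddles. The following are equivalent.*

*(i) Every $\omega\in W^*$ is strictly globally minimal.*

*(ii) Every $\omega\in W^*$ is strictly locally minimal and has a connected set $X(\omega)$.*

*Proof.* Since $\{H_\omega\le0\}\subset X(\omega)$, Theorem 2.3 shows that (ii) implies (i).

Assume (i). Only connectedness needs proof. Suppose that, for some $\omega\in W^*$, the set $X(\omega)$ is the union of disjoint closed sets $X_1\ni u$ and $X_2\ni x$. Choose an open set $U\supset X_2$ with $\overline U\cap X_1=\emptyset$. Apply Lemma 2.2 with $\Gamma=\{u,x\}$. Then $A(u),B(u),B(x)\le0$.

Let $v_k$ minimize $A+kB_+$ on the compact set $\overline U\cap Y(A(x),1)$. The minimum is at most $A(x)$, so $B_+(v_k)\to0$. Passing to a subsequence, we have $v_k\to v$ with $B(v)\le0$. Hence $v\in X(\omega)\cap\overline U=X_2$.

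For large $k$ we have $v_k\in U$ and $B(v_k)<1$. Points near $v_k$ that lie outside the compact set therefore satisfy $A>A(x)$. So $v_k$ is an unconstrained local minimizer of $A+kB_+$. Consequently,

$$
0\in\partial A(v_k)+\mu_k\partial B(v_k),\qquad\mu_k\ge0,\qquad B(v_k)\ge0\ \text{ if }\mu_k>0 .
$$

Lemma 2.2(b) gives a dual point $\omega_k$ at $v_k$. If it were a 2-saddle, Lemma 2.2(c) would put $v_k$ in the closure of $\Omega(A(v_k),B_+(v_k))$. This is impossible at a local minimizer of $A+kB_+$. Hence $\omega_k\in W^*$.

If $A(v_k)\ge0$, then (4) gives $H_{\omega_k}(u)\le0$. Since $u\ne v_k$, this contradicts (i). Thus $A(v_k)<0$ for large $k$, and $A(v)\le0$. It follows that $H_\omega(v)\le0$ with $v\ne u$, which again contradicts (i). ∎

## 3. DUALITY THEOREMS

In our notation, the general dual of [10] is

$$
\text{(MDE)}\qquad\text{Maximize }\ L(\omega)=(L_1(u),\dots,L_p(u))\quad\text{over all dual points }\omega .
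$$

Let (MDE\*) be the same problem restricted to $W^*$. By Lemmas 1.1 and 2.1(c), the two problems coincide whenever the convexity assumptions of [10, Theorem 3.1] hold, even locally.

**Theorem 3.1 (Weak Duality).** *Assume that every point of $W^*$ and every singular point is locally minimal. Then $\varphi(x)<L(\omega)$ is impossible for $x\in S$ and $\omega\in W^*$.*

*Proof.* By (2) and Theorem 2.2(b), some index $i$ satisfies $\varphi_i(x)\ge L_i(x)\ge L_i(u)$. ∎

**Theorem 3.2 (Weak Duality).** *Assume that every $\omega\in W^*$ is strictly locally minimal and has a connected set $X(\omega)$. Let $x\in S$ and $\omega\in W^*$. If $\varphi_i(x)\le L_i(u)$ for all $i\in P_\omega$, then $x=u$. In particular, $\varphi(x)\le L(\omega)$ implies $\varphi(x)=L(\omega)$.*

*Proof.* By (2), the assumed inequalities give $H_\omega(x)\le0$. Theorem 2.4 yields $x=u$. Then (2) gives $L(\omega)\le\varphi(x)$, which proves the last assertion. ∎

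**Remark 3.1.** Suppose that the strict assumptions of Lemma 1.1 hold globally at all dual points. Then Theorem 2.4 shows that every $X(\omega)$ is connected. So, under (A1) and (A2), connectedness is not an added restriction in the strict theory. In contrast, the condition on singular points in Theorem 3.1 is an added restriction when $r\ge1$.

**Remark 3.2.** Minimality is forced by weak duality in the following sense. Suppose that $\omega$ is a dual point and $H_\omega(x)<0$. Keep only the objectives in $P_\omega$, and replace $D_i$, $g$ and $l$ by $\{w_i\}$, $g-g(x)$ and $l-l(x)$. In the new program $x$ is feasible, $\omega$ is dual feasible, and $\varphi(x)<L(\omega)$. The functions $L_i$ $(i\in P_\omega)$ and $G_\nu$ have changed only by constants. Hence any assumption on these functions that is insensitive to additive constants and guarantees weak duality must imply global minimality.

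**Theorem 3.3 (Strong Duality).** *Let $\bar x$ be weakly efficient for (MPE). Assume that $\nabla l(\bar x)$ has full row rank, and that some $\zeta\in\ker\nabla l(\bar x)$ satisfies $\nabla g_j(\bar x)^T\zeta>0$ whenever $g_j(\bar x)=0$. Then there is $\bar\omega\in W^*$ at $\bar x$ with*

$$
\bar w_i^T\bar x=s(\bar x|D_i)\quad(i=1,\dots,p),\qquad L(\bar\omega)=\varphi(\bar x).
$$

*Under the assumptions of Theorem 3.1, $\bar\omega$ is weakly efficient for (MDE\*). Under those of Theorem 3.2, it is efficient for (MDE\*).*

*Proof.* The point $\bar x$ minimizes $\Phi=\max_i(\varphi_i-\varphi_i(\bar x))$ on $S$. The Fritz John rule [3, Theorem 6.1.1] gives $\sigma\ge0$, $\bar y\ge0$ and $\bar z$, not all zero, such that

$$
0\in\sigma\,\partial\Phi(\bar x)-\nabla g(\bar x)^T\bar y+\nabla l(\bar x)^T\bar z,\qquad\bar y^Tg(\bar x)=0 .
$$

If $\sigma=0$, multiplication by $\zeta$ gives $\bar y=0$, and the rank assumption then gives $\bar z=0$. So we may take $\sigma=1$.

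The elements of $\partial\Phi(\bar x)$ are convex combinations of vectors $\nabla f_i(\bar x)+\bar w_i$, where $\bar w_i\in D_i$ and $\bar w_i^T\bar x=s(\bar x|D_i)$. We obtain a dual point $\bar\omega$ with $L(\bar\omega)=\varphi(\bar x)$. By Lemma 2.1(a) and the weak efficiency of $\bar x$, it is not a 2-saddle. The remaining assertions follow from Theorems 3.1 and 3.2 with $x=\bar x$. ∎

**Theorem 3.4 (Zero Duality Gap without Constraint Qualification).** *Let $\bar x$ be efficient for (MPE). Then there are $\omega_k\in W^*$ with $L(\omega_k)\to\varphi(\bar x)$. Under the assumptions of Theorem 3.1 or Theorem 3.2, no point of $\overline{L(W^*)}$ exceeds $\varphi(\bar x)$ in every component.*

*Proof.* Define $\Phi$ as above, and let $\Delta=\sum_j(-g_j)_++\|l\|$. Let $u_k$ minimize $\Phi+k\Delta$ on the compact set $\{\Phi\le0,\ \Delta\le1\}$. Comparison with $\bar x$ gives $\Phi(u_k)+k\Delta(u_k)\le0$, so $\Delta(u_k)\to0$.

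Every cluster point $u$ of $(u_k)$ is feasible and satisfies $\varphi(u)\le\varphi(\bar x)$. By efficiency, $\varphi(u)=\varphi(\bar x)$. Hence $\varphi(u_k)\to\varphi(\bar x)$ and $k\Delta(u_k)\to0$.

For large $k$ we have $\Delta(u_k)<1$. Nearby points outside the compact set have $\Phi>0$, so $u_k$ is an unconstrained local minimizer of $\Phi+k\Delta$. Fermat's rule gives $\omega_k=(u_k,\lambda,w,y,z)$ with $\sum\lambda_i=1$, $\nabla\mathcal L(u_k)=0$, and

$$
w_i^Tu_k=s(u_k|D_i),\qquad-y_jg_j(u_k)=k(-g_j(u_k))_+,\qquad z^Tl(u_k)=k\|l(u_k)\| .
$$

Thus $\omega_k$ is a dual point. By Lemma 2.1(a) it is not a 2-saddle. Finally,

$$
\varphi_i(u_k)\le L_i(u_k)\le\varphi_i(u_k)+k\Delta(u_k),
$$

so $L(\omega_k)\to\varphi(\bar x)$. The last assertion follows from weak duality. ∎

## 4. SPECIAL CASES

We describe three special cases, and then give examples that show the scope and the limits of the results.

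**(1)** For the Wolfe dual, $r=0$ and there are no singular points. More generally, suppose that $g_j$ is concave for each $j\notin I_0$. A singular point then minimizes the convex function $\sum_\nu G_\nu$, so it is globally minimal. In both cases, under (A1) and (A2), Theorems 3.1 and 3.3 of [10] remain true when their convexity assumptions hold only in an arbitrarily small neighborhood of each dual point.

**(2)** Without the constraint $l=0$, (MPE) and (MDE) are the pair studied in [22]. The choice $I_0=\emptyset$, $r=1$ then gives a dual of the type of Mond and Weir [17].

**(3)** Let the data be of class $C^2$. A dual point $\omega$ is strictly locally minimal if $\nabla^2\mathcal L(u)$ is positive definite on

$$
\{\zeta:\ \nabla L_i(u)^T\zeta=0\ (i\in P_\omega),\ \ \nabla G_\nu(u)^T\zeta=0\ (\nu\in N_\omega)\}.
$$

This is the standard second order argument. Suppose that $x_k\to u$, $x_k\ne u$, $H_\omega(x_k)\le0$ and $(x_k-u)/\|x_k-u\|\to\zeta$. All the displayed derivatives are nonpositive, so they vanish by (1). But $\mathcal L(x_k)\le\mathcal L(u)$ gives $\zeta^T\nabla^2\mathcal L(u)\zeta\le0$, a contradiction.

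**Example 4.1.** Write $x=(x_1,x_2,x_3,x')\in\mathbb R^3\times\mathbb R^3$, and fix a unit vector $e\in\mathbb R^3$. Let

$$
f_i(x)=\tfrac12\|x-a_i\|^2,\qquad a_1=(0,-1,0,e/2),\qquad a_2=(0,-1,1,e/2),
$$

$$
s(x|D_1)=s(x|D_2)=|x_1|,\qquad g_1=x_2^3-x_1^2,\qquad g_2=\|x'\|^2-1 .
$$

Take $I_0=\emptyset$, $I_1=\{1\}$ and $I_2=\{2\}$. Every dual point satisfies

$$
(1+2y_1)|u_1|\le1,\qquad u_2+1=3y_1u_2^2,\qquad u_3=\lambda_2,\qquad(1-2y_2)u'=e/2 .
$$

In particular $u_2\ne0$, $u'\neq0$ and $y_2\ne\frac12$. If $u_2>0$, then $y_1>0$, and (1) gives $u_2^3\le u_1^2$. This leads to the contradiction

$$
1\ge2y_1u_2^{3/2}=\frac{2(u_2+1)}{3\sqrt{u_2}}\ge\frac43 .
$$

Hence $u_2<0$. The Hessian is

$$
\nabla^2\mathcal L(u)=\operatorname{diag}\big(1+2y_1,\ 1-6y_1u_2,\ 1,\ 1-2y_2,\ 1-2y_2,\ 1-2y_2\big).
$$

It is positive definite if $y_2<\frac12$. If $y_2>\frac12$, the point is a 2-saddle, with the plane $\{(0,0,0,\zeta'):\zeta'\perp u'\}$. The rank condition holds because $u_2\ne0$ and $u'\ne0$. Each $X(\omega)$ is a product of connected sets. So Theorems 3.2 and 3.4 apply.

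The efficient solutions are $(0,0,t,e)$, $0\le t\le1$. None of them has Kuhn–Tucker multipliers, since every dual point has $u_2<0$. The singular points with $u_1=u_2=0$ and $y=(1,0)$ are not locally minimal.

Weak duality fails for (MDE) itself. The 2-saddle with $u=(0,-1,0,-e)$, $\lambda=(1,0)$, $w=0$ and $y=(0,\frac34)$ has value $(\frac98,\frac{13}8)$, whereas $\varphi(0,0,0,e)=(\frac58,\frac98)$. Therefore no generalized convexity assumption that implies weak duality for (MDE) covers this program.

**Example 4.2.** In each of the following programs $p=1$, $D_1=\{0\}$ and there is no equality constraint. When an inequality is present, $I_1=\{1\}$.

*(a) Assumption (A2) cannot be dropped.* Consider the classical function $f(x,t)=x^2(1+t)^3+t^2$ (cf. [2]), with no constraints. Its only critical point is a strict local minimizer at the origin. However, $f(1,-4)=-11<0$.

*(b) Differentiability cannot replace (A1).* With no constraints, let $f(0,0)=0$ and

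$$
f(x,t)=t\,\frac{t^2-x^4}{t^2+x^4}+\frac{x^4+t^2}{2}.
$$

The first term differs from $t$ by at most $x^2$. So $f$ is differentiable everywhere, with $\nabla f(0,0)=(0,1)$. Put $\varrho=(x^4+t^2)^{1/2}$ and $\sigma=t/\varrho$. Then

$$
f=\varrho(2\sigma^3-\sigma)+\varrho^2/2,
$$

which shows that $f$ is coercive.

On each of the half-planes $x>0$ and $x<0$, the pair $(\varrho,\sigma)$ is a coordinate system. The only critical point there has $\sigma=1/\sqrt6$, and it is a strict local minimizer with value $-1/27$. On the axis $x=0$, the only critical point is the strict global minimizer $(0,-1)$, with value $-1/2$. Thus all dual points are strictly locally minimal, but weak duality fails.

*(c) Saddles of index one cannot be allowed.* The function $f(x)=3x^4-4x^3-12x^2$ has one critical point of index one. Its other critical points are strict local minimizers, with values $-5$ and $-32$.

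*(d) Neither connectedness in Theorem 3.2 nor the condition on singular points in Theorem 3.1 can be dropped.* Let $f=(x-2)^2$ and $g=x^2-1$. The dual points lie at $u=2$ and at $u\in[-1,0)$. All are strictly locally minimal, since in the second case $f'(u)<0<G_1'(u)$. The points of the second kind have values greater than $f(2)=0$.

*(e) Without strictness, connectedness does not give even the conclusion of Theorem 3.1.* Let $\psi(x)=-x^3/3-x^2$ for $x\le0$, and $\psi(x)=\frac12(x-1)_+^2$ for $x\ge0$. Put

$$
f(x,t)=\psi(x)-t,\qquad-g(x,t)=t^3\big(1+(x+1)_+^2\big)+t\,x_+^2 .
$$

Assumptions (A1) and (A2) hold. For fixed $x$, the function $-g$ increases strictly from $-\infty$ to $\infty$ in $t$. Hence all its sublevel sets are connected.

By (1), a dual point has $y>0$ and $t\ge0$. If $t=0$, stationarity forces $0<x\le1$. If $t>0$, it forces $x=-2$. Near each of these points, a decrease of $-g$ requires a decrease of $t$, while $\psi$ cannot decrease. So all dual points are locally minimal. Nevertheless, the dual value $0$ at $(1,0)$ exceeds the feasible value $f(-2,0)=-4/3$.
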